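# From Private Noise to Public Schedules: Tight Limits on Amplification by User Sampling in Federated ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much privacy the federated ADMM of Cyffers, Bellet and Basu (2023) gains from sampling $m$ of $n$ users per round. Each user stores the noise it adds and takes it back in later messages. We show that, for every step size $\lambda\in(0,1)$ other than $1/2$, this noise reveals which rounds belong to the same user, even under secure aggregation. In polynomial dimension, the threshold for such tracking is $m=n^{1/2+o(1)}$. Let $\mu\le 1$ be the ratio of local sensitivity to noise. We prove that the worst-case Rényi privacy loss of $K$ global models is $\Theta(K\mu^2/n)$ once this quantity exceeds a multiple of $\ln n$, **whatever the value of $m\le n/30$**. With one user per round, a collapse occurs for every $\lambda\in(0,1)$, in logarithmic dimension, on a linear loss whose exact threshold is $K\mu^2/n=2\ln n$. In contrast, without a regularizer, the final model of a long run loses only $\Theta(Km\mu^2/n^2)$. This is $m$ times the published bound.

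## 1 Introduction

Federated learning with Differential Privacy (DP) relies on two amplification effects. Aggregation lets the noise of each user protect the others, and sampling hides who contributed to a round. Cyffers et al. (2023) derive a federated ADMM from a noisy fixed-point iteration and invoke both effects to bound its privacy loss by $O(K\mu^2/n^2)$. Their statement concerns the final model. Their proof treats each round separately and composes, so it would also cover the whole sequence of models, which is what the server sees.

In this work, we ask which bounds can actually hold. The fixed-point construction adds noise to a variable that the user keeps, so a user's later messages are correlated with its earlier noise. Every coordinate of the model gives an independent sample of these correlations. In high dimension, an observer can measure them and work out the sampling schedule. The leak occurs when all losses are zero, and raising the noise level does not reduce it.

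We first establish when such tracking is possible. We then show that the sequence of models leaks at rate $K\mu^2/n$, the rate of a Gaussian mechanism with *public* sampling, and we prove a matching upper bound. Finally, we find the rate of the final model, which is smaller by the factor $m/n$. The benefit of sampling in this algorithm therefore comes from withholding the intermediate models.

## 2 Related Work

**Private ADMM.** The closest work is Cyffers et al. (2023), whose Algorithm 3 we study. Chan et al. (2024) prove amplification by iteration for a gradient version of ADMM with a new user at each step. Our upper bounds use the idea of shifting noise from Feldman et al. (2018) and Altschuler and Talwar (2022). Here the shifts must be spread over users whose states persist.

**Amplification by sampling.** For users without memory, the subsampled Gaussian mechanism is well understood (Wang et al., 2019). Later work studies samples that are not fully secret. Large local datasets can disclose who was sampled (Hasircioglu and Gündüz, 2022), and so can observable batch sizes (Feldman et al., 2026). In our setting the batch size is fixed, and the data can have arbitrarily little influence on a message.

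**Reconstructing participation.** So et al. (2023) recover nearly constant updates from their sums when the schedule is known. Lam et al. (2021) recover the schedule from nearly constant updates and participation counts. Chen et al. (2022) recover a sparse random Boolean matrix from its Gram matrix. Our Proposition 2 searches for structured sparse vectors in a column space, following Spielman et al. (2012) and Slawski et al. (2013), and uses a counting argument that goes back to Odlyzko (1988).

*We know of no earlier result in which the privacy noise of a published algorithm discloses its own sampling schedule.*

## 3 Background

In this section, we recall the algorithm and the guarantee claimed for it.

### 3.1 Federated Private ADMM

User $i$ holds a convex $L$-Lipschitz loss $f_i$ on $\mathbb R^p$. The regularizer $r$ is public, proper, closed and convex. All users start from a public point $u_0$, and $z_0=\operatorname{prox}_{\gamma r}(u_0)$.

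At round $k=0,\dots,K-1$, a set $S_k$ of $m$ users is drawn uniformly and independently. Each $i\in S_k$ draws $\eta_{k,i}\sim\mathcal N(0,\sigma^2I)$ and computes

$$x_{k,i}=\operatorname{prox}_{\gamma f_i}(2z_k-u_{k,i}),\qquad u_{k+1,i}=u_{k,i}+2\lambda\big(x_{k,i}-z_k+\tfrac12\eta_{k,i}\big).$$

The other users keep their states. The server computes

$$Y_k=\sum_{i\in S_k}(u_{k+1,i}-u_{k,i}),\qquad z_{k+1}=\operatorname{prox}_{\gamma r}(z_k+Y_k/n).$$

We call $(S_k)$ the *schedule*, $T_i=\{k:i\in S_k\}$ the *track* of user $i$, and $Y=(Y_k)$ the *transcript*. The transcript is the server's view under secure aggregation, and it determines all the models.

Throughout, $\lambda\in(0,1)$, $1\le m\le n/30$, and

$$q=m/n,\qquad \rho=1-2\lambda,\qquad \mu=2\gamma L/\sigma .$$

We rescale space so that $\lambda\sigma=1$, which leaves $\mu$ unchanged. The update becomes

$$u_{k+1,i}=\rho\,u_{k,i}+(1-\rho)z_k+e_{k,i},\qquad e_{k,i}=\xi_{k,i}-h_{k,i},\tag{1}$$

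where $\xi_{k,i}\sim\mathcal N(0,I)$ and $h_{k,i}\in2\lambda\gamma\,\partial f_i(x_{k,i})$ has norm at most $\mu$.

The positive constants $c,C$ may change from line to line. They depend only on $\lambda$ and, where it appears, on a fixed exponent $a\in(0,1/2)$. We assume $n\ge C$.

### 3.2 Differential Privacy

Two datasets are neighbors if they differ in the loss of one user. An output is $(\alpha,\varepsilon)$-Rényi DP (RDP) if its laws $P,P'$ on any two neighbors satisfy

$$D_\alpha(P'\|P)=\tfrac1{\alpha-1}\ln\mathbb E_P(dP'/dP)^\alpha\le\varepsilon$$

(Mironov, 2017). For every $\alpha>1$, $D_\alpha$ is at least the Kullback–Leibler divergence $\mathrm{KL}$.

In our notation, Theorem 3 of Cyffers et al. gives user $i$ the local guarantee $2\alpha|T_i|\mu^2$. It also claims the central guarantee

$$\varepsilon=4\alpha K\mu^2/n^2,\tag{2}$$

under a condition on $\alpha$ that holds for any fixed $\alpha$ when the unscaled $\sigma$ is large.

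**Remark 1 (Conventions).** We study the algorithm as printed, without the optional clipping. The experiments of Cyffers et al. use clipping and put $f_i/n$ inside the proximal operator. The second change replaces $L$ by $L/n$ in every bound, including the local one. The printed value of (2) then follows from the local bound, and expresses no amplification.

## 4 Recovering the Schedule from the Noise

We now show what the transcript reveals about the tracks. Full proofs are in Appendices A and B.

### 4.1 The Covariance of the Transcript

Fix a schedule and one coordinate, and let $r=0$ and $u_0=0$. By (1), the transcript is a linear function $Y=Me$ of the inputs $e\in\mathbb R^{mK}$. Let $N$ be the corresponding matrix when $z_k$ is held at $0$, and put $G=NN^\top$. Let $d_i(l,k)$ count the participations of user $i$ strictly between rounds $l$ and $k$.

**Proposition 1 (Covariance).** *Let $B=1+2/(1-|\rho|)$.*

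*(a) For every schedule, the operator norms of $M$ and $N$ are at most $B\sqrt m$.*

*(b) For $l<k$,*

$$G_{kl}=-(1-\rho)\sum_{i\in S_k\cap S_l}\rho^{d_i(l,k)}\,c_{l,i},\qquad c_{l,i}=\frac{1+\rho^{2|T_i\cap[0,l]|-1}}{1+\rho}.\tag{3}$$

*(c) With probability at least $1-n^{-2}$, all entries of $MM^\top-G$ have magnitude at most $Cm^2\ln(nK)/n$.*

Two rounds are thus correlated when they share a user. If $\rho\ne0$, the correlation survives intermediate participations of that user.

### 4.2 Tracking in Polynomial Dimension

A short list containing the tracks will be enough to break privacy.

**Theorem 1 (Threshold for tracking).** *Let $\lambda\ne1/2$, $r=0$, $u_0=0$ and $n\le K\le n^{1/a}$.*

*(a) Let $m\le n^{1/2-a}$. A polynomial-time algorithm computes from the models a list of at most $n^C$ sets that contains $T_1,\dots,T_n$ with probability $1-O(n^{-2})$. It only needs to read $Cm^2\ln n$ coordinates on which no loss depends. For arbitrary $L$-Lipschitz losses, it suffices that $p\ge C(m^2\ln n+\mu^2m^3K)$.*

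*(b) Let $m\ge n^{1/2+a}$ and $p\le n^{1/a}$, and let all losses be zero. Any list of $n^{O(1)}$ sets computed from the transcript contains $T_1$ with probability $o(1)$.*

*Sketch of proof.* Below the threshold, two rounds rarely share a user by accident. We extend a track by accepting each round that correlates with most of its recent rounds. Above the threshold, the covariance rounded to polynomial precision has too few bits to describe the tracks. ∎

### 4.3 Tracking from the Exact Covariance

The obstruction in Theorem 1(b) is limited precision, and it disappears if $G$ is known exactly. Ignoring at most two final rounds, assume $3\mid K$. Let $T_i'=T_i\cap[K/3,K)$.

**Proposition 2 (Tracking at any sampling rate).** *Let $\lambda\neq1/2$ and $K\ge Cn\ln n$. From $G$ one can compute a list of at most $(2n)^{29}$ sets that contains $T_1',\dots,T_n'$ with probability $1-O(n^{-2})$.*

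**Remark 2 (The step size $1/2$).** If $\lambda=1/2$ and the losses are zero, two users who meet in a round can exchange their futures without changing the law of the transcript. This is why we exclude $\lambda=1/2$ when $m\ge2$.

## 5 Tight Privacy Bounds

We now turn to privacy. Lower bounds are proved in Appendix C and upper bounds in Appendix D.

### 5.1 The Sequence of Models

**Theorem 2 (No amplification by sampling).**

*(a) If $\alpha(\alpha-1)\mu^2\le c$, the transcript is $(\alpha,\,C\alpha K\mu^2/n)$-RDP.*

*(b) Let $\lambda\ne1/2$ and $K\min\{1,\mu^2\}\ge Cn\ln n$. There exist $p$, $r$, $u_0$, neighbors $\mathcal D,\mathcal D'$ and an event $\mathcal E$ determined by $(z_1,\dots,z_K)$ such that*

$$\mathbb P_{\mathcal D'}(\mathcal E)\ge1-Cn^{-2},\qquad \mathbb P_{\mathcal D}(\mathcal E)\le e^{-cK\mu^2/n}.$$

*Hence the Rényi divergence of the models is at least $cK\mu^2/n$ at every order $\alpha>1$. If $m\le n^{1/2-a}$ and $K\le n^{1/a}$, one can take $p=O(m^2\ln n)$.*

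*Sketch of proof.* For (a), the other sampled users absorb the effect of the changed loss, and later rounds spread it over the population. For (b), we build a loss whose gradient changes sign at each participation. We then look for an alternating signal along each listed track. ∎

For example, take $\mu\le1$, $K\mu^2=Cn\ln n$ and $m=o(n/\ln n)$. The bound (2) tends to zero. So does $Km\mu^2/n^2$, the usual subsampled Gaussian rate for users without memory. Yet the two datasets can be told apart with probability tending to one.

### 5.2 One User per Round

The instance in Theorem 2(b) is a worst case, with a specially built loss and a distant initial point. For $m=1$, the failure already occurs with a linear loss and the default initialization.

**Theorem 3 (Sharp threshold).** *Let $m=1$, $\lambda\in(0,1)$, $r=0$, $u_0=0$, $\mu\le1$ and $p\ge C\ln(nK)$.*

*(a) For every dataset, the models determine the tracks up to relabeling of the users, with probability at least $1-n^{-2}$.*

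*(b) Let all losses be zero in $\mathcal D$, and let $\mathcal D'$ instead have $f_1(x)=-Lx^{(1)}$. Suppose $K\mu^2/n=(\theta+o(1))\ln n$ as $n\to\infty$, with $\theta>0$. The total variation distance between the two laws of $(z_1,\dots,z_K)$ tends to $0$ if $\theta<2$, and to $1$ if $\theta>2$.*

*Sketch of proof.* The observer attributes each message to the stored state that predicts it best. What remains is the classical problem of detecting one shifted mean among $n$ Gaussians (Ingster and Suslina, 2003). ∎

For $m=1$, the algorithm coincides with the decentralized ADMM of Cyffers et al. Theorem 3 therefore applies to an eavesdropper who reads every model but never learns who holds it. It does not contradict their network DP theorem, whose observer sees only its own visits.

### 5.3 The Final Model

**Theorem 4 (Privacy of the final model).** *Let $r=0$ and $\lambda\in(0,1)$.*

*(a) If $\alpha(\alpha-1)\mu^2\le c$, then $z_K$ is $(\alpha,\varepsilon)$-RDP with*

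$$\varepsilon=C\alpha\mu^2\Big(\frac{Km}{n^2}+\frac{\ln(n/m)}n\Big).$$

*(b) For $p=1$, there are neighbors on which the KL divergence of $z_K$ is at least $Km\mu^2/(2B^2n^2)$.*

*Sketch of proof.* For (a), we keep the other users' states equal in both runs and cancel the remaining difference at the end. For (b), a linear loss moves the mean of $z_K$, while Proposition 1(a) bounds its variance. ∎

**Remark 3 (Comparison of the rates).** The two bounds match in order once $Kq\ge\ln(n/m)$. Part (b) shows that (2) is false for $m>8\alpha B^2$, because aggregation improves privacy by a factor $m$ and not $m^2$. Part (a) restores the claim with this correction. For $\lambda\neq1/2$, Theorem 2(b) shows that composition over rounds cannot give the corrected bound, since it would also apply to the sequence of models.

## 6 Conclusion

Noise that users keep in their state can disclose the schedule on which amplification by sampling depends. In federated ADMM, this leaves the rate $K\mu^2/n$ for the sequence of models, against $Km\mu^2/n^2$ for the unregularized final model.

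Three questions remain open:

- We do not know the transcript rate when $\lambda=1/2$ and $m\ge2$.
- Theorem 1(b) rules out tracking from the noise, but it is not a privacy guarantee for $m\gg\sqrt n$ in polynomial dimension.
- Our results do not cover clipped updates.

## A Analysis of the Covariance (Proposition 1)

Let $\nu_{k,i}$ denote the states when $z_k$ is held at $0$. Bars denote averages over all users. Since $r=0$, we have $z_k=\bar u_k$.

**Step 1: Norms.** Put $w_{k,i}=u_{k,i}-z_k$ and $V_k=\sum_iw_{k,i}^2$. The mean minimizes the sum of squared deviations, so

$$V_{k+1}\le\sum_i(u_{k+1,i}-z_k)^2=V_k+\sum_{i\in S_k}\big[(\rho w_{k,i}+e_{k,i})^2-w_{k,i}^2\big].$$

Let $w$ collect the entries with $i\in S_k$. Summing over $k$ and using $V_0=0\le V_K$ gives $\|w\|\le\|\rho w+e\|$. Hence $\|w\|\le\|e\|/(1-|\rho|)$.

Since $Y_k=\sum_{i\in S_k}(e_{k,i}-(1-\rho)w_{k,i})$, we get $\|Me\|\le B\sqrt m\|e\|$. The same argument with $w=\nu$ bounds $N$.

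**Step 2: Entries of $G$.** Take independent standard Gaussian inputs. The states $\nu$ of different users are then independent. The state $\nu^{(j)}$ of a user after $j$ participations has variance $v_j=(1-\rho^{2j})/(1-\rho^2)$.

For $j'>j$, its $j'$-th increment equals $-(1-\rho)\rho^{j'-j-1}\nu^{(j)}$ plus a combination of later inputs. Moreover,

$$\operatorname{Cov}(\nu^{(j)},\nu^{(j)}-\nu^{(j-1)})=v_j-\rho v_{j-1}=\frac{1+\rho^{2j-1}}{1+\rho}.$$

Summing over users gives (3). Note that $(1-|\rho|)/2\le c_{l,i}\le2/(1-|\rho|)$.

**Step 3: The feedback equation.** Put $\phi=u-\nu$. For $i\in S_k$,

$$\phi_{k+1,i}=\rho\phi_{k,i}+(1-\rho)z_k=\rho\phi_{k,i}+(1-\rho)\bar\phi_k+(1-\rho)\bar\nu_k.\tag{4}$$

By induction, $z_k-\phi_{k,i}=\frac1n\sum_{l<k}\rho^{d_i(l,k)}Y_l$. Therefore

$$M=N+FM,\qquad F_{kl}=\mathbf 1_{l<k}\,\frac{1-\rho}n\sum_{i\in S_k}\rho^{d_i(l,k)}.\tag{5}$$

Let $W=\lceil\ln(n^3K)/q\rceil$. Call a schedule *regular* if every user participates in every window of $W$ consecutive rounds. This fails with probability at most $nKe^{-qW}\le n^{-2}$. On a regular schedule,

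$$d_i(l,k)\ge\lfloor(k-l-1)/W\rfloor.\tag{6}$$

**Step 4: The feedback is small.** Fix a regular schedule. Put $\omega=q^2W\ge q$ and $\Delta=M-N=FM$.

The entries of $F$ have magnitude at most $2q$, and by (6) its rows have Euclidean norm at most $C\sqrt\omega$. So the rows of $\Delta$ have norm at most $C\sqrt{m\omega}$.

To bound a column of $\Delta$, let $e$ be the unit input at $(l,i)$. Then $\bar\nu_k=\mathbf 1_{k>l}\,\rho^{d_i(l,k)}/n$, so $\sum_k\bar\nu_k^2\le CW/n^2$. By (4), $\Delta e=Me'$ with $e'_{k,j}=(1-\rho)\bar\nu_k$. Thus

$$\|\Delta e\|^2\le B^2m\cdot4m\cdot CW/n^2\le C\omega.$$

Summing geometric series shows that the columns of $N$ have $\ell_1$ norm at most $B$, and its rows have $\ell_1$ norm at most $Bm$. From $\Delta=FN+F\Delta$, each entry of $\Delta$ has magnitude at most $2qB+C\omega\le C\omega$. Hence each entry of

$$MM^\top-G=\Delta N^\top+N\Delta^\top+\Delta\Delta^\top$$

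has magnitude at most $Cm\omega\le Cm^2\ln(nK)/n$. ∎

## B Analysis of Tracking

### B.1 Proof of Theorem 1(a)

Fix an integer $b$ with $ab\ge5+1/a$. Put $J=2b^2+1$ and $\tau=(1-\rho)(1-|\rho|)|\rho|^J/2>0$.

**Step 1: Estimating $G$.** Let $\hat G$ be the empirical second-moment matrix of $p'$ coordinates of $Y$ on which no loss depends. Given the schedule, these coordinates are independent with law $\mathcal N(0,MM^\top)$, and their entries have variance at most $B^2m$.

If $p'\ge Cm^2\ln n$, Bernstein's inequality and a union bound show that $\hat G$ is within $\tau/4$ of $MM^\top$ entrywise, with probability at least $1-n^{-2}$.

For arbitrary losses, use all $p$ coordinates and write $Y=M\xi-Mh$. The estimate above applies to $M\xi$, whose rows then have norm $O(\sqrt{mp})$. Each row of $Mh$ has norm at most $Bm\mu\sqrt K$. So $Mh$ changes each entry of $\hat G$ by at most $\tau/8$ when $p\ge C\mu^2m^3K$.

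In both cases, Proposition 1(c) gives $|\hat G_{kl}-G_{kl}|<\tau/2$ for all $k,l$. Call rounds $l<k$ *linked* if $|\hat G_{kl}|>\tau/2$. By (3):

- they are not linked if $S_l\cap S_k=\emptyset$;
- they are linked if $S_l\cap S_k=\{i\}$ and $d_i(l,k)<J$.

**Step 2: Accidental overlaps.** Fix $i$ and $k$, and condition on $T_i$. Let $R$ be the last $J$ rounds of $T_i$ before $k$, if there are that many. The sets $S_l\setminus\{i\}$ are independent uniform subsets of size at most $m$.

The probability that some other user appears in $b$ rounds of $R$ is at most $n(2qJ)^b$. The probability that $S_k$ contains $b$ of the other users seen in $R$ is at most $(2qJm)^b$. Both are $O(n^{1-ab})$.

We take a union bound over $(i,k)$. With probability $1-O(n^{-2})$, for all $(i,k)$, at most $b^2$ rounds of $R$ share a user other than $i$ with round $k$.

**Step 3: Decoding.** On these events, $k\in T_i$ if and only if $k$ is linked to more than $b^2$ rounds of $R$. So $T_i$ is reconstructed from its first $J$ elements by scanning the later rounds in order.

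Run this scan from every set of $J$ rounds, and also list all smaller sets. The list has at most $(K+1)^J$ members and contains every track. ∎

### B.2 Proof of Theorem 1(b)

**Step 1: A short description of the law.** On a regular schedule, round the entries of $F$ and $G$ toward zero to multiples of $n^{-A}$, for a large constant $A$. Call the result $\Sigma=(\tilde F,\tilde G)$. By (3), (5) and (6), only entries within $CW\ln n$ of the diagonal survive. So $\Sigma$ takes at most $\exp(CK\ln^3n/q)$ values.

We claim that $G\succeq I/(4K^2)$. A user's inputs are recovered from its increments of $\nu$ by taking cumulative sums and then forming $\nu^{(j)}-\rho\nu^{(j-1)}$. This map has norm at most $2K$. So the covariance of these increments is at least $I/(4K^2)$ on $T_i$, and summing over users proves the claim.

Simulate each coordinate of $Y$ independently as $(I-\tilde F)^{-1}\mathcal N(0,\tilde G)$. The matrix $I-\tilde F$ is invertible because $\tilde F$ is strictly triangular. For the true transcript,

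$$(I-\tilde F)Y=\big(N+(F-\tilde F)M\big)\xi.$$

Its covariance is within $CmKn^{-A}$ of $\tilde G$ in operator norm, with $C$ independent of $A$.

If two centered Gaussians in $\mathbb R^K$ have covariances within relative error $\epsilon\le1/2$, their KL divergence is at most $K\epsilon^2$. Here $\epsilon\le CmK^3n^{-A}$. For $A$ large, $pK\epsilon^2\to0$. Pinsker's inequality then shows that the simulation has total variation error $o(1)$, uniformly over regular schedules.

**Step 2: Counting.** Let the list $\mathcal L$ have at most $n^b$ members, and put $s=\lceil n^{1-a}\rceil$. Say that $\mathcal L$ *succeeds* if at least $s$ users have $T_i\in\mathcal L$ and $|T_i|\ge Kq/2$.

Any $j$ given users belong to $S_k$ with probability at most $q^j$. So a list independent of the schedule succeeds with probability at most $n^{(b+1)s}q^{sKq/2}$. Summing over the values of $\Sigma$, the list computed from the simulation succeeds on a regular schedule with probability at most

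$$\exp\big(CK\ln^3n/q+(b+1)s\ln n-sKq\big).$$

This tends to zero, because $sq\ge n^{1/2}$, $1/q\le n^{1/2-a}$ and $Kq\ge n^{1/2}$. By Step 1, the true list also succeeds with probability $o(1)$.

All tracks have size at least $Kq/2$ with probability $1-o(1)$. By symmetry among users,

$$\mathbb P(T_1\in\mathcal L)=\tfrac1n\,\mathbb E\,\#\{i:T_i\in\mathcal L\}\le s/n+o(1)=o(1).\qquad∎$$

### B.3 Proof of Proposition 2

Split the rounds into three equal consecutive periods $I_1,I_2,I_3$. For $T\subseteq I_2\cup I_3$, let $v(T)$ have entries $1,\rho,\rho^2,\dots$ on the successive elements of $T$, and zeros elsewhere. We use Lemma 1, proved in Section B.4.

**Step 1: Rank.** Consider $K/3$ successive rows $(\mathbf 1_{i\in S_l}\,w_{l,i})_{i\le n}$, where each weight $w_{l,i}$ is nonzero and determined by rounds before $l$.

If the rows so far have a kernel of dimension $d\ge1$, this kernel contains a vector with at least $d$ nonzero entries. By Lemma 1, the next row lowers $d$ with probability at least $d/(5n)$. The expected final dimension is thus at most $ne^{-K/(15n)}\le n^{-2}$. So the rank is $n$ with probability at least $1-n^{-2}$.

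**Step 2: The column space.** By (3), the block of $G$ with rows $I_2\cup I_3$ and columns $I_1$ is $\sum_iv(T_i')g_i^\top$, where

$$g_i(l)=-(1-\rho)\rho^{|T_i\cap I_1|}\cdot\mathbf 1_{i\in S_l}\,c_{l,i}\,\rho^{-|T_i\cap[0,l]|}.$$

After removing the first factor, which is nonzero and does not depend on $l$, Step 1 shows that the $g_i$ are linearly independent. So the column space of the block is $V=\operatorname{span}\{v(T_i')\}$. Step 1 also shows that the restrictions of the $v(T_i')$ to $I_2$ are linearly independent.

We output all $T$ with $v(T)\in V$ and $|T|\le Kq$, or nothing if there are more than $(2n)^{29}$ of them. By a Chernoff bound, $Kq/2\le|T_i'|\le Kq$ for all $i$ with probability $1-O(n^{-2})$. It remains to bound the number of candidates.

**Step 3: Few candidates.** A subspace of dimension $t$ contains at most $2^t$ vectors of the form $v(T)$. Indeed, on the subspace all but $t$ coordinates are determined by the preceding ones. Each coordinate of $v(T)$ has two possible values given the preceding ones.

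Condition on the rounds in $I_1\cup I_2$, and let $t\ge30$. By linear independence on $I_2$, there are at most $(2n)^t$ vectors $y$ with $t$ nonzero entries such that $\sum_iy_iv(T_i')$ agrees on $I_2$ with some $v(T)$.

Fix such a $y$. By Lemma 1, each entry of this sum in $I_3$ is nonzero with conditional probability at least

$$\pi_t=\tfrac15\min\{1,tq\}\ge\max\{6q,\;t/(5n)\}.$$

The number of nonzero entries dominates a binomial variable with mean $\pi_tK/3\ge2Kq$. It is at most $Kq$ with probability at most $e^{-tK/(120n)}$.

Since $\sum_{t\ge30}(2n)^te^{-tK/(120n)}=O(n^{-2})$, with the required probability every candidate lies in the span of some 29 of the $v(T_i')$. There are at most $\binom n{29}2^{29}\le(2n)^{29}$ such candidates. ∎

### B.4 Technical Lemma on Sampled Sums

**Lemma 1.** *If $y\in\mathbb R^n$ has $t$ nonzero entries and $S$ is a uniform $m$-subset, then $\mathbb P(\sum_{i\in S}y_i\ne0)\ge\frac15\min\{1,tq\}$.*

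*Proof.* Suppose no value occurs more than $0.6n$ times in $y$. Given the first $m-1$ sampled users, at most $0.6n$ of the remaining $n-m+1$ choices make the sum zero. The bound follows.

Otherwise, let $y^*$ occur more than $0.6n$ times. Draw $2m$ distinct users in $m$ pairs, and keep one user from each pair by a fair coin. If all $2m$ values equal $y^*$, the sum is $my^*$.

If not, consider the first pair other than $(y^*,y^*)$. A majority of the users available for that pair have value $y^*$. So the pair contains exactly one such user with conditional probability at least $1/2$. In that case its coin changes the sum, which is then nonzero with probability at least $1/2$.

If $y^*\neq0$, the probability in the lemma is therefore at least $1/4$. If $y^*=0$, it is at least $\frac14(1-e^{-2tq})\ge\frac15\min\{1,tq\}$. ∎

## C Privacy Lower Bounds

### C.1 Proof of Theorem 2(b)

We use a counter coordinate $z^{(1)}$, a signal coordinate $z^{(2)}$, and $p'$ spare coordinates on which no loss depends. The regularizer constrains $z^{(1)}=0$ and puts the penalty $\frac\kappa2(z^{(j)})^2$ on every other coordinate. We take $u_0=(A,0,\dots,0)$, so $z_0=0$. We choose $\kappa$, then $p'$, then $A$.

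**Step 1: The list.** On a penalized coordinate, $z_{k+1}=(z_k+Y_k/n)/(1+\gamma\kappa)$, so the models determine $Y$ there. Also $Y=M_\kappa e$ for a matrix $M_\kappa$ that depends only on the schedule and tends to $N$ as $\kappa\to\infty$.

There are finitely many schedules. We can thus choose $\kappa$ so that, for all of them,

$$\|M_\kappa-N\|\le1/(2\sqrt K),\tag{7}$$

and $M_\kappa M_\kappa^\top$ is strictly closer to its own $G$ than to any other possible value of $G$.

For $p'$ large, the law of large numbers identifies $G$ from the spare coordinates with probability at least $1-n^{-2}$. Proposition 2 then gives a list $\mathcal L$. If $m\le n^{1/2-a}$ and $K\le n^{1/a}$, we instead leave $O(m^2\ln n)$ spare coordinates unpenalized and use Theorem 1(a).

In both cases, $|\mathcal L|\le n^C$ always holds. With probability $1-O(n^{-2})$, $\mathcal L$ contains a run $T^*$ of at least $Kq/2$ consecutive participations of user 1, namely $T_1'$ or $T_1$.

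**Step 2: An alternating loss.** All losses are zero in $\mathcal D$. In $\mathcal D'$, user 1 has

$$f_1(x)=\frac L2\max_{1\le j\le K}\Big\{y_jx^{(1)}-\frac A2y_j^2-(-1)^jx^{(2)}\Big\},\qquad y_j=-\rho^{j-1}.$$

This function is convex and $L$-Lipschitz. The $y_j$ are distinct because $0<|\rho|<1$. At the point $(Ay_j,0)$, piece $j$ exceeds piece $j'$ by $LA(y_j-y_{j'})^2/4$.

Fix a bound on the noise in the first two coordinates that holds with probability $1-n^{-2}$. On this event, the inputs $e$ in these coordinates are bounded independently of $A$, since $\|h\|\le\mu$.

By (1), at the $j$-th participation of user 1, the first two coordinates of $2z_k-u_{k,1}$ are at a distance from $(Ay_j,0)$ that is bounded independently of $A$. The proximal step moves this point by at most $\gamma L$. For $A$ large, piece $j$ is therefore the only active piece, and

$$-h^{(2)}_{k,1}=(-1)^j\mu/2 .$$

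**Step 3: The test.** For $T=\{t_1<t_2<\cdots\}$, put $H(T)=\sum_j(-1)^jY^{(2)}_{t_j}$. Let $\mathcal E$ be the event that some $T\in\mathcal L$ with $|T|\ge Kq/2$ has $|H(T)|\ge\mu|T|/8$.

Condition on the schedule and the spare coordinates. The noise contribution to $H(T)$ is a centered Gaussian with variance at most $(B\sqrt m+1)^2|T|$. For $|T|\ge Kq/2$, its magnitude reaches $\mu|T|/8$ with probability at most $2e^{-cK\mu^2/n}$.

Under $\mathcal D$ there is no other contribution. So $\mathbb P_{\mathcal D}(\mathcal E)\le2n^Ce^{-cK\mu^2/n}$, and the assumption on $K$ absorbs the prefactor.

Under $\mathcal D'$, consider the response of $\nu$ to the inputs $(-1)^j\mu/2$. It is $\nu^{(j)}=(-1)^js_j\mu/2$, where $s_j=\sum_{0\le t<j}(-\rho)^t\ge0$. Hence

$$(-1)^j(\nu^{(j)}-\nu^{(j-1)})=\tfrac\mu2\big(1+(1-\rho)s_{j-1}\big)\ge\tfrac\mu2 .$$

Through $N$, these inputs contribute at least $\mu|T^*|/2$ in magnitude to $H(T^*)$. By (7), replacing $N$ by $M_\kappa$ changes this by at most $\mu\sqrt{|T^*|}/4$. The signal is thus at least $\mu|T^*|/4$, which gives $\mathbb P_{\mathcal D'}(\mathcal E)\ge1-Cn^{-2}$.

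The divergence bound follows from $\mathrm{KL}\ge\mathbb P_{\mathcal D'}(\mathcal E)\ln(1/\mathbb P_{\mathcal D}(\mathcal E))-\ln2$. ∎

### C.2 Proof of Theorem 3

**Step 1: Recovering the tracks.** Suppose the rounds before $k$ have been grouped correctly. The observer then knows all states up to relabeling, since each state is the sum of the messages on its track. It attributes $Y_k$ to a state $u$ that minimizes $\|Y_k-2\lambda(z_k-u)\|$.

Condition on the schedule. Let $i$ be the true user, let $j\ne i$, and put $d=2\lambda(u_{k,j}-u_{k,i})$. Choosing $j$ requires $\|\xi-h+d\|\le\|\xi-h\|$. Given the past, Markov's inequality bounds the probability of this event by

$$\mathbb E\,e^{-\langle\xi-h,d\rangle/2-\|d\|^2/4}=e^{\langle h,d\rangle/2-\|d\|^2/8}\le e^{\mu^2-\|d\|^2/16}.$$

If neither user has participated yet, confusing them is harmless. Otherwise, condition on the noise before the latest participation of either one. Then $d/(2\lambda)$ is a shifted standard Gaussian vector, so $\mathbb Ee^{-\|d\|^2/16}\le(1+\lambda^2/2)^{-p/2}$.

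The total error probability is at most $nKe^{\mu^2}(1+\lambda^2/2)^{-p/2}\le n^{-2}$. This proves (a).

**Step 2: The case $\theta>2$.** With the tracks known, (1) gives every input $e_{k,i}$. Put $K_i=|T_i|$ and $Z_i=K_i^{-1/2}\sum_{k\in T_i}e^{(1)}_{k,i}$, with $Z_i=0$ for empty tracks.

Given the schedule, the $Z_i$ of nonempty tracks are independent standard Gaussians under $\mathcal D$. Under $\mathcal D'$, $Z_1$ is shifted by $\mu\sqrt{K_1}$. Since $K/n\to\infty$, we have $\mu^2K_1/\ln n\to\theta$ in probability. Both errors of the test $\max_iZ_i>\sqrt{2\ln n}$ therefore vanish.

**Step 3: The case $\theta<2$.** On both datasets, the models are the same function of the unlabeled tracks and the inputs. The likelihood ratio of this larger observation is

$$\Lambda=\frac1n\sum_i\Lambda_i,\qquad\Lambda_i=\exp\big(\mu\sqrt{K_i}Z_i-\mu^2K_i/2\big).$$

Fix $\theta<\theta'<2$ and $s\in(1,2]$ with $s\theta'<2$. The terms with $\mu^2K_i>\theta'\ln n$ contribute at most $2\,\mathbb P(\mu^2K_1>\theta'\ln n)=o(1)$ to $\mathbb E_{\mathcal D}|\Lambda-1|$.

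For independent centered variables, $\mathbb E|\sum X_i|^s\le2\sum\mathbb E|X_i|^s$ (von Bahr and Esseen, 1965). Given the schedule, apply this to the remaining terms $(\Lambda_i-1)/n$. The $s$-th absolute moment of their sum is at most $8n^{(s-1)(s\theta'/2-1)}\to0$. Hence $\mathbb E_{\mathcal D}|\Lambda-1|\to0$. ∎

### C.3 Proof of Theorem 4(b)

Take $u_0=0$ and the datasets of Theorem 3(b). Since $\sum_i(z_k-u_{k,i})=0$, the conditional mean of $Y_k$ given the past is $q\mu$ under $\mathcal D'$. So $\mathbb E_{\mathcal D'}z_K=Kq\mu/n$.

Under $\mathcal D$, given the schedule, $z_K=\mathbf 1^\top M\xi/n$ is a centered Gaussian with variance at most $v=B^2mK/n^2$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}\ge\sup_s\big\{s\,\mathbb E_{\mathcal D'}z_K-\ln\mathbb E_{\mathcal D}e^{sz_K}\big\}\ge\frac{(Kq\mu/n)^2}{2v}=\frac{Km\mu^2}{2B^2n^2}.\qquad∎$$

## D Privacy Upper Bounds

### D.1 Shifting the Noise

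We run the algorithm on $\mathcal D$ with noise $\xi$, and on $\mathcal D'$ with the same schedule and noise $\xi+\zeta$. The following change of measure is standard.

**Lemma 2.** *Suppose that $\zeta_{k,i}$ depends only on the schedule and on the noise before round $k$, and that the two runs have the same output. Let $Q=\sum_{k,i}\|\zeta_{k,i}\|^2$. Then the output laws $P,P'$ on $\mathcal D,\mathcal D'$ satisfy*

$$D_\alpha(P\|P')\le\frac1{2(\alpha-1)}\ln\mathbb E\,e^{2\alpha(\alpha-1)Q}.$$

*Proof.* Given the schedule, $\xi\mapsto\xi+\zeta$ is a triangular bijection. The density of $\xi+\zeta$ relative to the standard Gaussian law, evaluated at $\xi+\zeta$, is $e^{\langle\zeta,\xi\rangle+Q/2}$. Put $t=\alpha-1$. By data processing and Cauchy–Schwarz,

$$e^{tD_\alpha}\le\mathbb E\,e^{t\langle\zeta,\xi\rangle+tQ/2}\le\big(\mathbb E\,e^{2t\langle\zeta,\xi\rangle-2t^2Q}\big)^{1/2}\big(\mathbb E\,e^{(2t^2+t)Q}\big)^{1/2}.$$

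The first factor equals $1$ by successive conditioning, and $2t^2+t\le2\alpha t$. ∎

Let the datasets differ at user 1, and put $\beta=2\mu/(1-|\rho|)$ and $s=2\alpha(\alpha-1)$. Let $\delta_i=u_i'-u_i$ be the difference of states before a round. For an active user, let $\tilde\delta_i$ be the difference that would result from no shift in this round. We obtain any desired new difference $\delta_i^+$ by taking $\zeta_i=\delta_i^+-\tilde\delta_i$.

### D.2 Proof of Theorem 2(a)

If $m=1$, keep all differences at zero. Then $Q\le4\mu^2|T_1|$, where $|T_1|$ is binomial with mean $K/n$. For $s\mu^2\le c$, we get $\mathbb Ee^{sQ}\le e^{CsK\mu^2/n}$, and Lemma 2 concludes. Now let $m\ge2$.

**Step 1: The coupling.** We preserve $\sum_{i\in S_k}\delta_i$ in every round. The transcripts and models then agree, and $\sum_i\delta_i=0$.

For fixed $z$, the update is nonexpansive in $u$, because $2\operatorname{prox}_{\gamma f_i}-I$ is nonexpansive. So $\|\tilde\delta_i\|\le\|\delta_i\|$ for $i\ne1$. By (1), $\|\tilde\delta_1\|\le|\rho|\|\delta_1\|+2\mu$.

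Put $\Phi=\sum_{i\ne1}\|\delta_i\|^2$ and $\Psi=\sum_{i\in S_k\setminus\{1\}}\|\delta_i\|^2$. Let $Q_k$ be the contribution of round $k$ to $Q$. We use three rules.

1. If $1\notin S_k$, replace the active differences by their average. Then $Q_k\le4\Psi$ and $-\Psi\le\Phi^+-\Phi\le0$.
2. If $1\in S_k$ and $\Phi\le\beta^2$, set $\delta_1^+=\tilde\delta_1$ and add $(\delta_1-\tilde\delta_1)/(m-1)$ to every other active difference. Then $Q_k\le6\Psi+\frac{16\beta^2}{m-1}$ and $|\Phi^+-\Phi|\le\Psi+\frac{8\beta^2}{m-1}$.
3. If $1\in S_k$ and $\Phi>\beta^2$, leave all differences unchanged. Then $Q_k\le4\Psi+4\Phi$.

These estimates use $\|\delta_1\|\le\beta$, which holds by induction, as does $\Phi\le10\beta^2$. Thus $Q_k$ and $|\Phi^+-\Phi|$ are at most $C\beta^2$. Their means given the past are at most $C(q\Phi+\beta^2/n)$.

**Step 2: Drift.** Given the past and $1\notin S_k$, the identity $\sum_{i\ne1}\delta_i=-\delta_1$ yields

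$$\mathbb E\Big\|\sum_{i\in S_k}\delta_i\Big\|^2=\frac m{n-1}\Phi+\frac{m(m-1)}{(n-1)(n-2)}\big(\|\delta_1\|^2-\Phi\big).$$

In this case $\Phi^+-\Phi=\frac1m\|\sum_{S_k}\delta_i\|^2-\Psi$ has mean at most $-\frac{m-1}{n-1}\Phi+\beta^2/n$. Given $1\in S_k$, its mean is at most $\frac{m-1}{n-1}\Phi+\frac{8\beta^2}{m-1}$. Combining the cases,

$$\mathbb E[\Phi^+-\Phi\mid\text{past}]\le-q\Phi/3+17\beta^2/n.$$

**Step 3: Exponential moment.** Let $X_k=Q_k+C_1(\Phi^+-\Phi)$ for a large constant $C_1$. Given the past,

$$|X_k|\le C\beta^2,\qquad\mathbb EX_k\le-q\Phi+C\beta^2/n,\qquad\mathbb EX_k^2\le C\beta^2(q\Phi+\beta^2/n).$$

We have $e^x\le1+x+x^2$ on $[-1,1]$. So for $s\beta^2\le c$, we get $\mathbb E[e^{sX_k}\mid\text{past}]\le1+Cs\beta^2/n$.

Since $\Phi$ starts at zero and is nonnegative, $Q\le\sum_kX_k$. Hence $\mathbb Ee^{sQ}\le e^{CsK\mu^2/n}$, and Lemma 2 concludes. ∎

### D.3 Proof of Theorem 4(a)

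Since $r=0$, the models differ by $\bar\delta$, and we only need $\bar\delta=0$ at the end. If user 1 never participates, no shift is needed. Otherwise, let $t$ be its last round. Let $U$ be the set of other users who participate in round $t$ or later.

**Step 1: The coupling.** We do not shift user 1. Call its final difference $\delta^*$, which is determined by the schedule and the noise before round $t$.

Every other user keeps $\delta_i=0$, except that each $i\in U$ moves to $-\delta^*/|U|$ at its last participation. If $U$ is empty, we instead cancel $\delta^*$ by shifting user 1 in round $t$. In both cases, the final models agree.

Up to round $t$, we have $\bar\delta=\delta_1/n$. So (1) gives

$$\|\tilde\delta_1\|\le\Big|\rho+\frac{1-\rho}n\Big|\,\|\delta_1\|+2\mu\le\frac{1+|\rho|}2\|\delta_1\|+2\mu .$$

Hence $\|\delta_1\|\le2\beta$ and $\|\bar\delta\|\le2\beta/n$ throughout the run.

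The update is 2-Lipschitz in $z$, and every other user has $\delta_i=0$ before each of its participations. So $\|\tilde\delta_i\|\le4\beta/n$ for $i\neq1$, and

$$Q\le C\beta^2\big(Km/n^2+\chi\big),\qquad\chi=1/\max\{|U|,1\}.$$

We set $\chi=0$ if user 1 never participates.

**Step 2: Averaging over the schedule.** Order the users by their last participation, breaking ties at random. The number of users after user 1 is uniform on $\{0,\dots,n-1\}$. If user 1 participates, all of them belong to $U$, and also $|U|\ge m-1$. Therefore

$$\mathbb E\chi\le\frac1n\sum_{j=0}^{n-1}\frac1{\max\{j,m-1,1\}}\le\frac{C\ln(n/m)}n .$$

Since $\chi\le1$, for $s\beta^2\le c$ we obtain

$$\ln\mathbb Ee^{sQ}\le Cs\mu^2\Big(\frac{Km}{n^2}+\frac{\ln(n/m)}n\Big).$$

Lemma 2 concludes. ∎
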